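# Direction-of-Arrival Estimation through Near-Global $\ell_{2,0}$ Minimization: A Quasi-Polynomial Additive Approximation Scheme for Uniform Linear Arrays

Claude

*Autonomous unpublished manuscript*

***Abstract*—On-grid direction-of-arrival (DOA) estimation and deterministic maximum likelihood share a combinatorial criterion whose global minimization is usually carried out by enumeration. In this work, we show that, for a uniform linear array with $M$ sensors and arbitrary data $\mathbf Y$ made of $L$ snapshots, this criterion can be minimized up to an additive error $\varepsilon\|\mathbf Y\|_{\mathrm F}^2$ in time $\exp(O(\min\{L,1/\varepsilon\}\log^4(M/\varepsilon)))$, after polynomial preprocessing. The exponent depends neither on the number of sources nor on the grid, and no separation, coherence, or noise assumption is made. When the grid is part of the input, the power of $\min\{L,1/\varepsilon\}$ is optimal under the exponential time hypothesis. We also prove that $O(\varepsilon^{-2}\log^2M)$ random combinations of the snapshots preserve the criterion on all supports simultaneously, up to the same expected error. The algorithm is of theoretical interest and is not proposed as a practical solver.**

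***Index Terms*—DOA, MMV-sparse optimization, $\ell_{2,0}$-norm minimization, maximum likelihood, approximation schemes.**

## I. Introduction

Locating $K$ sources from the output of an antenna array is a central task in array processing [1], [2]. In white Gaussian noise, the deterministic maximum likelihood (DML) estimator selects the $K$ steering vectors that best fit the data. On a grid of $N$ directions, this is a least-squares problem with an $\ell_{2,0}$ constraint or penalty. For general dictionaries, it is NP-hard [3].

Existing methods trade speed against guarantees. Iterative likelihood methods [4], [5] are local. Convex relaxations [6], [7] change the criterion, and their recovery guarantees typically require separated sources. Soubies, Chinatto, Larzabal, Romano, and Blanc-Féraud [8] showed that a group minimax concave penalty preserves the global minimizers of the $\ell_{2,0}$ criterion, and that the number of snapshots can be reduced to $M$. Their algorithm is only guaranteed to reach a local minimizer. Branch-and-bound [9] certifies global optimality for a regularized version of the problem, but is not known to improve on enumeration of the $\binom NK$ supports in the worst case.

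Two other lines of work come close to our question. Algorithms for Fourier-sparse signals without a frequency gap [10], [11] treat one continuous-time signal and may return more than $K$ components. Dynamic programming handles sparse quadratic problems whose matrix is banded or has small treewidth [12]–[14]. The Gram matrix of a DOA grid, however, is dense, and its principal submatrices can be exponentially ill-conditioned.

*Contributions:* We show that, for a uniform linear array (ULA), the number of sources does not govern the difficulty of the problem. For any grid and any $K$, the global minimum can be approached within $\varepsilon\|\mathbf Y\|_{\mathrm F}^2$, using exactly $K$ directions, in time $\exp(O(\min\{L,1/\varepsilon\}\log^4(M/\varepsilon)))$ plus a polynomial (Theorem 1 and Corollary 2). To our knowledge, no published method achieves this in subexponential time when $K$ is proportional to $M$. Moreover, at the price of an additive error, we lower the $M$ snapshots of [8] to $O(\varepsilon^{-2}\log^2M)$ (Theorem 4). Finally, we prove that, for arbitrary grids and under the exponential time hypothesis, the power of $\min\{L,1/\varepsilon\}$ cannot be improved (Theorem 9).

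*Notations:* We write $\mathbb T$ for the unit circle and $\mathrm j$ for the imaginary unit. The Euclidean and spectral norms are $\|\cdot\|$, the nuclear norm is $\|\cdot\|_*$, and $\sigma_k$ is the $k$th largest singular value. A rank-$r$ truncated singular value decomposition (SVD) of $\mathbf Y$ is denoted $\mathbf Y_r$. Submatrices are written $\mathbf H_{II'}$ and $\mathbf H_{I\cdot}$. A vector $(f_0,f_1,\dots)$ is identified with the polynomial $f(z)=\sum_mf_mz^m$. Running times count arithmetic operations, with the SVD and elementary functions as polynomial-cost primitives.

## II. Group-Sparse Formulation and Main Result

Consider a ULA with $M\ge2$ sensors. An angle $\theta$ is encoded by a node $\zeta\in\mathbb T$, namely $\zeta=e^{-\mathrm j\pi\sin\theta}$ for half-wavelength spacing. Its steering vector $\mathbf a(\zeta)=(1,\bar\zeta,\dots,\bar\zeta^{M-1})^T$ satisfies $\mathbf a(\zeta)^{\mathrm H}f=f(\zeta)$. The usual data model is

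$$\mathbf Y=\mathbf A_0\mathbf X_0+\mathbf N\in\mathbb C^{M\times L},\tag{1}$$

where $\mathbf A_0$ holds the true steering vectors, $\mathbf X_0$ the source signals, and $\mathbf N$ the noise. Unless stated otherwise, $\mathbf Y$ is arbitrary.

Let $\Omega\subset\mathbb T$ be a grid of $N$ distinct nodes, with steering matrix $\mathbf A$. The criterion of [8] is

$$J(\mathbf X)=\tfrac12\|\mathbf A\mathbf X-\mathbf Y\|_{\mathrm F}^2+\lambda\|\mathbf X\|_{2,0},\tag{2}$$

where $\lambda>0$ and $\|\mathbf X\|_{2,0}$ counts the nonzero rows of $\mathbf X$.

We use the polynomial parametrization of [5]. For a multiset $S$ of at most $M$ points of $\mathbb T$, set

$$q_S(z)=\prod_{\zeta\in S}(z-\zeta),\qquad W_S=\{q_Sp:\deg p<M-|S|\}\subset\mathbb C^M .$$

Let $\mathbf Q_S$ be the orthogonal projector onto $W_S$. For distinct nodes, $W_S$ is the orthogonal complement of their steering vectors. Hence the DML criterion and its optimal value are

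$$E(S)=\|\mathbf Q_S\mathbf Y\|_{\mathrm F}^2,\qquad E_K=\inf_{S\subset\Omega,\ |S|=K}E(S),\tag{3}$$

and $\min J=\min_{K\le\min\{M,N\}}(E_K/2+\lambda K)$.

**Theorem 1.** *Let $\mathbf Y$ and $\Omega$ be arbitrary, $K\le\min\{M,N\}$, $r\ge1$ an integer, and $\delta\in(0,1/2]$. A deterministic algorithm returns $\hat S\subset\Omega$ with $|\hat S|=K$ and*

$$E(\hat S)\le E_K+\frac1r\|\mathbf Y-\mathbf Y_r\|_{\mathrm F}^2+\delta\|\mathbf Y\|_{\mathrm F}^2\tag{4}$$

*in time $\mathrm{poly}(M,N,L)+\exp(O(r\log^4(M/\delta)))$. The same bounds on the excess and on the time hold for the minimization of $J$. They also hold for the gridless DML problem $\Omega=\mathbb T$, with $N$ removed from the running time.*

The proof occupies Sections III–V.

**Corollary 2.** *Let $\varepsilon\in(0,1)$. Up to polynomial preprocessing, the following holds.*

1) *For any $\mathbf Y$, an excess of at most $\varepsilon\|\mathbf Y\|_{\mathrm F}^2$ is reached in time $\exp(O(\min\{L,1/\varepsilon\}\log^4(M/\varepsilon)))$.*
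2) *Assume* (1) *with $\operatorname{rank}\mathbf X_0\le r_0$ and $\|\mathbf Y\|_{\mathrm F}^2\le\varrho\|\mathbf N\|_{\mathrm F}^2$, for known $r_0$ and $\varrho\ge1$. Then an excess of at most $\varepsilon\|\mathbf N\|_{\mathrm F}^2$ is reached in time $\exp(O((r_0+1/\varepsilon)\log^4(M\varrho/\varepsilon)))$.*
3) *With $\varrho=2+\|\mathbf Y\|_{\mathrm F}^2/\lambda$, the criterion $J$ is minimized within a factor $1+\varepsilon$ in time $\exp(O(L\log^4(M\varrho/\varepsilon)))$.*

*Proof.* For 1), take $r=\min\{L,\lceil2/\varepsilon\rceil\}$ and $\delta=\varepsilon/2$. For 2), take $r=r_0+\lceil2/\varepsilon\rceil$ and $\delta=\varepsilon/(2\varrho)$, and note that $\|\mathbf Y-\mathbf Y_r\|_{\mathrm F}\le\|\mathbf N\|_{\mathrm F}$. For 3), take $r=L$ and $\delta=\varepsilon/\varrho$, and use $\min J\ge\min\{\lambda,\|\mathbf Y\|_{\mathrm F}^2/2\}\ge\|\mathbf Y\|_{\mathrm F}^2/\varrho$. □

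The second statement covers many coherent paths coming from a few transmitters, for any number of snapshots and any polynomially bounded signal-to-noise ratio.

**Remark 1.** *The exact relaxation of [8, Theorem 2] lies below $J$ and has the same minimum value. Theorem 1 thus also provides a near-global minimizer of that relaxation, whatever its local minimizers are.*

## III. Dimensionality Reduction

Let $D=2^d\ge\max\{M,4\}$. We cut $\mathbb T$ into $D$ equal half-open cells. Cell $i\in\{0,\dots,D-1\}$ starts at $x_i=e^{2\pi\mathrm ji/D}$ and has midpoint $\tau_i=x_ie^{\mathrm j\pi/D}$. The map $(\mathbf Ff)_i=f(x_i)/\sqrt D$ is an isometry from $\mathbb C^M$ into $\mathbb C^D$.

We partition $D\times D$ matrices as in the fast multipole method [15]. At level $\ell\le d$, the cells are grouped into $2^\ell$ dyadic arcs. Two arcs of the same level are *close* if they are equal or cyclically adjacent. An ordered pair of arcs is *far* if they are not close but their parents are. Let $\mathcal B$ contain the far pairs of all levels and the close pairs of level $d$. This family is symmetric, and the blocks $I\times I'$ with $(I,I')\in\mathcal B$ partition $\{0,\dots,D-1\}^2$.

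The next lemma (proof in *Supplementary Material*) holds however clustered the nodes are.

**Lemma 3.** *For every multiset $S$ with $|S|\le M$, every $\boldsymbol\Delta\in\mathbb C^{D\times D}$, and every $\mathbf V$ with $D$ rows,*

$$|\operatorname{tr}(\mathbf F\mathbf Q_S\mathbf F^{\mathrm H}\boldsymbol\Delta)|\le4\sum_{(I,I')\in\mathcal B}\|\boldsymbol\Delta_{II'}\|,\tag{5}$$

$$\sum_{(I,I')\in\mathcal B}\|\mathbf V_{I\cdot}\|_{\mathrm F}\|\mathbf V_{I'\cdot}\|_{\mathrm F}\le3d\,\|\mathbf V\|_{\mathrm F}^2 .\tag{6}$$

A first consequence is that very few snapshots carry the whole criterion.

**Theorem 4.** *Let $\sqrt{L'}\,\boldsymbol\Phi$ be an $L\times L'$ matrix of independent random signs, or of independent standard complex Gaussian variables. Then*

$$\mathbb E\sup_{S}\Big|\|\mathbf Q_S\mathbf Y\boldsymbol\Phi\|_{\mathrm F}^2-\|\mathbf Q_S\mathbf Y\|_{\mathrm F}^2\Big|\le\frac{21\log_2(2M)}{\sqrt{L'}}\,\|\mathbf Y\|_{\mathrm F}^2,\tag{7}$$

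*where the supremum runs over all $S\subset\mathbb T$ with $|S|\le M$.*

*Proof.* Take the smallest admissible $D$, so that $d\le\log_2(2M)$. Put $\mathbf V=\mathbf F\mathbf Y$ and $\boldsymbol\Delta=\mathbf V(\boldsymbol\Phi\boldsymbol\Phi^{\mathrm H}-\mathbf I)\mathbf V^{\mathrm H}$. A column $\boldsymbol\xi$ of $\sqrt{L'}\boldsymbol\Phi$ satisfies $\mathbb E|\mathbf V_{i\cdot}\boldsymbol\xi|^4\le3\|\mathbf V_{i\cdot}\|^4$. By the Cauchy–Schwarz inequality, $\Delta_{ik}$ is then an average of $L'$ independent centered variables of variance at most $3\|\mathbf V_{i\cdot}\|^2\|\mathbf V_{k\cdot}\|^2$. Hence

$$\mathbb E\|\boldsymbol\Delta_{II'}\|\le(\mathbb E\|\boldsymbol\Delta_{II'}\|_{\mathrm F}^2)^{1/2}\le\sqrt{3/L'}\,\|\mathbf V_{I\cdot}\|_{\mathrm F}\|\mathbf V_{I'\cdot}\|_{\mathrm F}.$$

We conclude with Lemma 3 and $12\sqrt3<21$. □

**Remark 2.** *Applying* (7) *to $\boldsymbol\Sigma^{1/2}$ shows that, for $L$ independent $\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma)$ snapshots,*

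$$\mathbb E\sup_S|E(S)/L-\operatorname{tr}(\mathbf Q_S\boldsymbol\Sigma)|\le21\log_2(2M)\operatorname{tr}\boldsymbol\Sigma/\sqrt L .$$

*No such bound holds over arbitrary projectors, for which sketches grow with the rank [16]. Indeed, for $\boldsymbol\Sigma=\mathbf I$ and $L\le M/2$, the projector onto the orthogonal complement of the snapshots has a deviation of at least $\operatorname{tr}\boldsymbol\Sigma/2$.*

For the algorithm, we use a deterministic blockwise reduction, which has a better dependence on the accuracy. Let $\mathbf R=\mathbf F\mathbf Y\mathbf Y^{\mathrm H}\mathbf F^{\mathrm H}$. Define $\mathbf R^\flat$ by replacing each block $\mathbf R_{II'}$ with its truncated SVD of rank $\rho=r(1+24d)$, and set

$$E^\flat(S)=\operatorname{Re}\operatorname{tr}(\mathbf F\mathbf Q_S\mathbf F^{\mathrm H}\mathbf R^\flat).$$

**Proposition 5.** *We have $\|\mathbf R^\flat\|_{\mathrm F}\le\|\mathbf Y\|_{\mathrm F}^2$ and, for every $S$,*

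$$|E(S)-E^\flat(S)|\le\kappa:=\|\mathbf Y-\mathbf Y_r\|_{\mathrm F}^2/(2r).$$

*Proof.* Truncation does not increase the Frobenius norm, which gives the first claim. Let $\mathbf V=\mathbf F(\mathbf Y-\mathbf Y_r)$. Since $\mathbf R-\mathbf V\mathbf V^{\mathrm H}$ has rank at most $r$,

$$\|(\mathbf R-\mathbf R^\flat)_{II'}\|\le\sigma_{24dr+1}(\mathbf V_{I\cdot}\mathbf V_{I'\cdot}^{\mathrm H})\le\frac{\|\mathbf V_{I\cdot}\mathbf V_{I'\cdot}^{\mathrm H}\|_*}{24dr}\le\frac{\|\mathbf V_{I\cdot}\|_{\mathrm F}\|\mathbf V_{I'\cdot}\|_{\mathrm F}}{24dr}.$$

Lemma 3 completes the proof. □

## IV. A Nearly Exact Reformulation of $E^\flat$

The least-squares amplitudes on a support can be exponentially large, so we cannot discretize them. Instead, we add auxiliary nodes that give an explicit formula for $\mathbf Q_S$. The following lemma is a form of the classical construction of para-orthogonal polynomials [17].

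**Lemma 6.** *For every multiset $S$ with $|S|=K<M$, there is a set $T$ of $M-K$ distinct points of $\mathbb T$ such that the polynomials*

$$g_\tau(z)=q_S(z)q_T(z)/(z-\tau),\qquad\tau\in T,\tag{8}$$

*form an orthogonal basis of $W_S$.*

*Proof.* Let $W'=\{q_Sp:\deg p<M-K-1\}$. Multiplication by $z$ maps $W'$ isometrically into $W_S$. Extend it to a unitary operator $U$ on $W_S$. Then $p(U)q_S=pq_S$ whenever $\deg p<M-K$. Thus $q_S$ is a cyclic vector, and $U$ has $M-K$ distinct eigenvalues, which we take as $T$. By the Cayley–Hamilton theorem, $(U-\tau)g_\tau=q_T(U)q_S=0$. The $g_\tau$ are therefore eigenvectors of a unitary operator for distinct eigenvalues. □

From now on, $\|\mathbf Y\|_{\mathrm F}=1$ and $K<M$, the cases $\mathbf Y=\mathbf 0$ and $K=M$ being trivial. We take for $D$ the smallest power of two with $D\ge32M^4/\delta$.

Let $n_i$ be the number of grid nodes in cell $i$, with $n_i=\infty$ in the gridless case. A pair of integer vectors $(\mathbf s,\mathbf t)$ is *admissible* if

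$$0\le s_i\le n_i,\qquad t_i\in\{0,1\},\qquad\sum_is_i=K,\qquad\sum_it_i=M-K .$$

We identify it with the multisets $S$ and $T$ in which $\tau_i$ has multiplicity $s_i$ and $t_i$, respectively. With $g_\tau$ as in (8), let $\mathbf G$ be the Gram matrix of the vectors $g_\tau/\|g_\tau\|$, and define

$$\boldsymbol\Pi=\sum_{\tau\in T}\frac{g_\tau g_\tau^{\mathrm H}}{\|g_\tau\|^2},\qquad
\Psi(S,T)=\operatorname{Re}\operatorname{tr}(\mathbf F\boldsymbol\Pi\mathbf F^{\mathrm H}\mathbf R^\flat)+\frac1\delta\|\mathbf G-\mathbf I\|_{\mathrm F}^2 .\tag{9}$$

**Proposition 7.** *For every admissible $S$, we have $|\min_T\Psi(S,T)-E^\flat(S)|\le\delta/4$, where the minimum runs over admissible $T$.*

*Proof.* The $M-K$ vectors $g_\tau$ lie in $W_S$, which has dimension $M-K$. Hence $\mathbf G$ and the restriction of $\boldsymbol\Pi$ to $W_S$ have the same eigenvalues, and

$$\gamma:=\|\mathbf G-\mathbf I\|_{\mathrm F}=\|\boldsymbol\Pi-\mathbf Q_S\|_{\mathrm F}.$$

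As $\|\mathbf R^\flat\|_{\mathrm F}\le1$, we get

$$\gamma^2/\delta-\gamma\le\Psi(S,T)-E^\flat(S)\le\gamma^2/\delta+\gamma .\tag{10}$$

The left-hand side is always at least $-\delta/4$.

Conversely, start from the set $T$ of Lemma 6, for which $\boldsymbol\Pi=\mathbf Q_S$, and move each of its points to the midpoint of its cell. Each term of $\boldsymbol\Pi$ is the projector $\mathbf Q_{S'}$ of the multiset $S'$ of the $M-1$ roots of $g_\tau$. By Lemma 10 (*Supplementary Material*), it moves by at most $\pi M^2/D$ in spectral norm. After rounding, we thus have $\|\boldsymbol\Pi-\mathbf Q_S\|_{\mathrm F}\le\pi M^{7/2}/D\le\delta/8$. In particular, $\boldsymbol\Pi$ still has rank $M-K$, so the rounded points are distinct and the pair is admissible. The right-hand side of (10) is then at most $\delta/4$. □

## V. Minimizing the Reformulation $\Psi$

### A. Evaluation through Nine Matrix–Vector Products

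Unlike $E^\flat$, the function $\Psi$ involves no matrix inversion. Define

$$\Lambda_{ik}=\log(x_i-\tau_k),\qquad C_{ik}=\frac1{x_i-\tau_k},\qquad\Gamma_{ik}=|C_{ik}|^2,$$

$$\Theta_{ik}=\frac1{|\tau_i-\tau_k|^2},\qquad B_{ik}=\frac{x_kR^\flat_{ki}}{x_i-x_k}\qquad(i\ne k),$$

with $\Theta_{ii}=B_{ii}=0$. Any branch may be used for each entry of $\boldsymbol\Lambda$. For a scaling parameter $b\in\{0,\dots,M\}$, and with entrywise operations on vectors, let

$$\begin{aligned}
\mathbf u&=2^{-b}\exp(\boldsymbol\Lambda(\mathbf s+\mathbf t)),&\boldsymbol\nu&=D^{-1}\boldsymbol\Gamma^T|\mathbf u|^2,&\mathbf w&=\mathbf t/\boldsymbol\nu,\\
\mathbf h&=D^{-1}\mathbf C^T(\mathbf x|\mathbf u|^2),&\boldsymbol\phi&=\mathbf C(\boldsymbol\tau\mathbf w).
\end{aligned}\tag{11}$$

Then $u_i=2^{-b}q_S(x_i)q_T(x_i)$, and $\nu_k=\|2^{-b}g_{\tau_k}\|^2$ when $t_k=1$. For distinct $z,z',y\in\mathbb T$, partial fractions give

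$$\frac1{(z-y)\overline{(z'-y)}}=\frac{z'}{z-z'}\Big(\frac y{z-y}-\frac y{z'-y}\Big).\tag{12}$$

We first apply (12) with $z=x_i$, $z'=x_k$, and $y\in T$. This yields the Christoffel–Darboux type formula

$$(\mathbf F\boldsymbol\Pi\mathbf F^{\mathrm H})_{ik}=\frac{u_i\bar u_kx_k(\phi_i-\phi_k)}{D(x_i-x_k)}\qquad(i\neq k).$$

The diagonal entries are $|u_i|^2(\boldsymbol\Gamma\mathbf w)_i/D$. Therefore

$$\operatorname{tr}(\mathbf F\boldsymbol\Pi\mathbf F^{\mathrm H}\mathbf R^\flat)=\frac1D\sum_i\Big[R^\flat_{ii}|u_i|^2(\boldsymbol\Gamma\mathbf w)_i+u_i\phi_i(\mathbf B\bar{\mathbf u})_i-u_i(\mathbf B(\bar{\mathbf u}\boldsymbol\phi))_i\Big].\tag{13}$$

Next, we apply (12) with $z=\tau_i$, $z'=\tau_k$, and $y$ ranging over the sample points $x_0,\dots,x_{D-1}$. The off-diagonal entries of $\mathbf G$ then have squared modulus $w_iw_k\Theta_{ik}|h_i-h_k|^2$, while its diagonal entries equal one. By symmetry,

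$$\|\mathbf G-\mathbf I\|_{\mathrm F}^2=2\operatorname{Re}\sum_iw_i\bar h_i\big[h_i(\boldsymbol\Theta\mathbf w)_i-(\boldsymbol\Theta(\mathbf w\mathbf h))_i\big].\tag{14}$$

So $\Psi$ is a sum of $D$ cell costs, and the cells interact only through the nine matrix–vector products in (11), (13), and (14).

### B. Global Minimization by Dynamic Programming

On each block of $\mathcal B$, the matrices above are numerically of rank $O(rd^2)$. As a result, two complementary arcs exchange only $O(rd^3)$ numbers, each of $O(d)$ bits. We guess these numbers and verify them while sweeping around the circle, in the spirit of discretized dynamic programming on graphs of small width [13]. This gives the next result (proof in *Supplementary Material*).

**Proposition 8.** *An admissible pair $(\tilde S,\tilde T)$ with $\Psi(\tilde S,\tilde T)\le\min\Psi+\delta/4$ can be computed in time $\exp(O(rd^4))$, by solving $M+1$ shortest path problems.*

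**Algorithm 1**

**Require:** $\mathbf Y$, $\Omega$, $K$, $r$, $\delta$

1. Normalize $\mathbf Y$, and compute the counts $n_i$ and the matrix $\mathbf R^\flat$.
2. Compute $(\tilde S,\tilde T)$ as in Proposition 8.
3. Return a set $\hat S$ made of $\tilde s_i$ distinct grid nodes from each cell $i$.

*Proof of Theorem 1.* Let $S\subset\Omega$ have $K$ nodes, and let $S^\circ$ be obtained by moving them to the midpoints of their cells. Then $S^\circ$ is admissible. By Lemma 10, both $|E(S)-E(S^\circ)|$ and $|E(\hat S)-E(\tilde S)|$ are at most $\pi M^2/D\le\delta/8$. Propositions 7 and 8 give $E^\flat(\tilde S)\le E^\flat(S^\circ)+3\delta/4$. Using Proposition 5 twice, we obtain

$$E(\hat S)\le E^\flat(\tilde S)+\kappa+\delta/8\le E^\flat(S^\circ)+\kappa+7\delta/8\le E(S)+2\kappa+\delta .$$

This is (4). The running time follows from $d=O(\log(M/\delta))$. To minimize $J$, we run the algorithm for each $K\le\min\{M,N\}$, fit the amplitudes by least squares, and keep the best result. □

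## VI. Lower Bound

### A. Statement

The exponential time hypothesis (ETH) implies that 3-SAT with $m$ clauses cannot be solved in time $2^{o(m)}$ [18]. The following result is proved in the *Supplementary Material*.

**Theorem 9.** *There is a constant $c>0$ with the following property. On ULA instances whose grid is part of the input, with $K=M-1$, $N=2M-2$, $L=O(M)$, and $\lambda=1/4$, each task below is NP-hard. Under ETH, none can be solved in time $\exp(O(M^{1-\gamma}))$, for any $\gamma>0$.*

1) *Find a support of size $K$ with $E(S)\le E_K+c\|\mathbf Y\|_{\mathrm F}^2/M$.*
2) *Find a support of size $K$ with $E(S)\le(1+c)E_K$.*
3) *Find $\mathbf X$ with $J(\mathbf X)\le\min J+c\|\mathbf Y\|_{\mathrm F}^2/M$.*

### B. Discussion

In tasks 1) and 3), both $L$ and $1/\varepsilon$ are $O(M)$. Under ETH, the factor $\min\{L,1/\varepsilon\}$ in Corollary 2 thus cannot be replaced by $\min\{L,1/\varepsilon\}^{1-\gamma}$, even at the cost of any fixed power of $\log(M/\varepsilon)$. Task 2) shows that an approximation scheme with a purely relative error on the DML residual is out of reach when $L$ is unrestricted.

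The hard instances use a nonuniform grid, and we make no hardness claim for uniform grids or for the gridless problem. We also do not know whether the quasi-polynomial time of Corollary 2 can be made polynomial for fixed $\varepsilon$.

---

# Supplementary Material

## I. Preliminary Lemmas

**Lemma 10.** *If $S'$ is obtained from $S$ by replacing one node $\zeta$ with $\zeta'\in\mathbb T$, then $\|\mathbf Q_S-\mathbf Q_{S'}\|\le M|\zeta-\zeta'|$.*

*Proof.* Write $f\in W_S$ as $f=(z-\zeta)g$. The coefficients of $g$ are $g_m=\sum_{k\ge1}\zeta^{k-1}f_{m+k}$, so $\|g\|\le M\|f\|$. The polynomial $(z-\zeta')g$ belongs to $W_{S'}$ and lies within $M|\zeta-\zeta'|\,\|f\|$ of $f$. The same holds with $S$ and $S'$ exchanged. We conclude with the identity

$$\|\mathbf Q-\mathbf Q'\|=\max\{\|(\mathbf I-\mathbf Q')\mathbf Q\|,\|(\mathbf I-\mathbf Q)\mathbf Q'\|\},$$

valid for all orthogonal projectors. □

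**Lemma 11.** *Let $(I,I')$ be a far pair and $z_I\in\mathbb T$ the midpoint of the arc $I$. Then $|z-z_I|\le\frac12|z'-z_I|$ for all $z$ in the arc $I$ and $z'$ in the arc $I'$.*

*Proof.* Far pairs occur only at levels $\ell\ge2$, so the arcs have angular length $4\beta$ with $\beta\le\pi/8$. They are separated by at least one full arc on each side. Hence $|z-z_I|\le2\sin\beta$, while $|z'-z_I|\ge2\sin3\beta=2\sin\beta\,(3-4\sin^2\beta)\ge4\sin\beta$. □

## II. Proof of Lemma 3

For (5), we may assume $|S|<M$. Let $\mathbf P=\mathbf F\mathbf Q_S\mathbf F^{\mathrm H}$ and $\mathbf Z=\operatorname{diag}(x_i)$. Let $\mathbf P'$ be the projector onto $\mathbf FW'$, with $W'$ as in the proof of Lemma 6. Both $\mathbf FW'$ and $\mathbf Z\mathbf FW'$ are hyperplanes of $\mathbf FW_S$. Thus $\mathbf P-\mathbf P'$ and $\mathbf P-\mathbf Z\mathbf P'\mathbf Z^{\mathrm H}$ have rank one, and

$$\mathbf Z\mathbf P-\mathbf P\mathbf Z=\mathbf Z(\mathbf P-\mathbf P')-(\mathbf P-\mathbf Z\mathbf P'\mathbf Z^{\mathrm H})\mathbf Z$$

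has rank at most two.

We now use the displacement argument of [19]. For a far pair, set $\mathbf Z_1=\mathbf Z_{II}-z_I\mathbf I$ and $\mathbf Z_2=\mathbf Z_{I'I'}-z_I\mathbf I$. Then $\mathbf P_{II'}-\mathbf Z_1\mathbf P_{II'}\mathbf Z_2^{-1}$ has rank at most two. By telescoping, $\mathbf P_{II'}-\mathbf Z_1^m\mathbf P_{II'}\mathbf Z_2^{-m}$ has rank at most $2m$. Lemma 11 gives $\|\mathbf Z_1\|\|\mathbf Z_2^{-1}\|\le1/2$, and $\|\mathbf P\|\le1$. Hence

$$\sigma_{2m+1}(\mathbf P_{II'})\le2^{-m}\quad(m\ge0),\qquad\|\mathbf P_{II'}\|_*\le4 .$$

The last bound also holds for the $1\times1$ blocks. Inequality (5) follows from $\operatorname{tr}(\mathbf P\boldsymbol\Delta)=\sum_{\mathcal B}\operatorname{tr}(\mathbf P_{I'I}\boldsymbol\Delta_{II'})$ and the duality of the nuclear and spectral norms.

For (6), we bound each product by half the sum of the two squares. At each of the levels $2,\dots,d$, an arc has at most three far partners. A cell also has three close partners. The total is at most $(3(d-1)+3)\|\mathbf V\|_{\mathrm F}^2$. □

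## III. Proof of Proposition 8

Let $\eta=D^{-c_1}$, where the absolute constant $c_1$ is fixed in step 2.

1) *Low-rank blocks.* For a far pair and $z,z'$ as in Lemma 11, put $y=(z-z_I)/(z'-z_I)$. Then $|y|\le1/2$ and $z-z'=(z_I-z')(1-y)$. With a suitable choice of the branches in $\boldsymbol\Lambda$,

$$\log(z-z')=\log(z_I-z')-\sum_{m\ge1}\frac{y^m}m,\qquad\frac1{z-z'}=\frac{\sum_{m\ge0}y^m}{z_I-z'},$$

$$\frac1{|z-z'|^2}=\frac{-zz'}{(z_I-z')^2}\sum_{m\ge0}(m+1)y^m .$$

Each term is a function of $z$ times a function of $z'$, and $|z_I-z'|\ge1/D$. Keeping $O(d)$ terms thus gives an entrywise error of at most $\eta/2$.

A block of $\mathbf B$ is the entrywise product of such a kernel with a matrix of rank at most $\rho$, whose entries have modulus at most one. It is therefore approximated with rank $O(\rho d)=O(rd^2)$.

Let $\mathbf H$ be any of the nine matrices in (11), (13), and (14). Its entries are $O(D^2)$. Factoring the approximate blocks by an SVD and rounding the factors, we get

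$$\mathbf H_{II'}\approx\mathbf U^{II'}\mathbf V^{II'}$$

with entrywise error at most $\eta$. The inner dimension is $O(rd^2)$, and the entries of the factors are fixed-point numbers with $O(d)$ bits. The $1\times1$ blocks are simply rounded. A product $\mathbf H\mathbf v$ is then replaced by

$$(\tilde{\mathbf H}\mathbf v)_i=\sum_{(I,I')\in\mathcal B:\ i\in I}\mathbf U^{II'}_{i\cdot}\mathbf m^{II'},\qquad\mathbf m^{II'}=\sum_{k\in I'}\mathbf V^{II'}_{\cdot k}v_k .\tag{15}$$

We call the vectors $\mathbf m^{II'}$ *moments*.

2) *Rounded evaluation.* Given an admissible pair and $b$, we evaluate (11), (13), and (14) using (15). The input vector of each product is first rounded to $\eta(\mathbb Z+\mathrm j\mathbb Z)$. The run is *accepted* if the computed values satisfy $|\tilde u_i|\le D$ and $\operatorname{Re}\tilde\nu_i\ge1/8$ for all $i$.

The first product has an entrywise error of at most $M\eta$, so $\tilde u_i=u_i(1+O(M\eta))+O(\eta)$. If the first test is passed, then $|u_i|\le2D$, and the error on $\boldsymbol\nu$ is $D^{O(1)}\eta$. The second test keeps the only data-dependent denominator away from zero. What remains is a fixed number of layers of sums and products of quantities bounded by $D^{O(1)}$.

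An accepted run therefore returns $\Psi$ within $D^{c_0}\eta$, where $c_0$ is an absolute constant that does not depend on $c_1$. We take $c_0$ large enough to cover the intermediate errors as well, and set $c_1=c_0+1$. All errors are then at most $1/D\le\delta/8$.

Conversely, every admissible pair is accepted for some $b$. Indeed, $q_Sq_T$ is monic and bounded by $2^M$ on $\mathbb T$. Hence some $b\in\{0,\dots,M\}$ gives $1\le2^{-b}\|q_Sq_T\|\le2$. For this $b$, since $D>M$,

$$|u_i|\le2\sqrt{M+1}\le D/2,\qquad\nu_i\ge\frac1{4D}\sum_k|u_k|^2\ge\frac14,$$

so both tests are passed.

It is thus enough to find, for each $b$, an accepted run of least computed cost. The best of these has a true cost of at most $\min\Psi+\delta/4$.

3) *The graph.* Fix $b$. In accepted runs, all entries of the moments and of their partial sums in (15) are fixed-point numbers with $O(d)$ bits. They belong to a known set $\mathcal A$ of size $D^{O(1)}$.

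A block $(I,I')$ is *open* at stage $i\in\{0,\dots,D\}$ if $I\cup I'$ meets both $\{0,\dots,i-1\}$ and $\{i,\dots,D-1\}$. The set $I\cup I'$ lies within four cyclically consecutive arcs of its level. If the block is open, these four arcs contain $x_0$ or $x_i$. There are thus $O(1)$ open blocks per level, and $O(d)$ in total. Likewise, a cell belongs to $I\cup I'$ for only $O(d)$ blocks.

A state at stage $i$ records:

- the counts $\sum_{k<i}s_k$ and $\sum_{k<i}t_k$;
- for each of the nine products and each open block, a guess of $\mathbf m^{II'}$ and its partial sum over $k<i$, both with entries in $\mathcal A$.

A transition from stage $i$ to stage $i+1$ consists of the following steps.

- Choose $(s_i,t_i)$, and guess the moments of the blocks with $\min(I\cup I')=i$.
- From the guesses, compute the $i$th output of each product by (15). Deduce the $i$th entry of each input vector, and the cost of cell $i$. This cost is the length of the transition.
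- Require the two tests at cell $i$, and update the partial sums, which must stay in $\mathcal A$.
- For the blocks with $\max(I\cup I')=i$, require the completed sums to equal the guesses, and then forget them.

Paths start with counts $(0,0)$ and must end with counts $(K,M-K)$.

4) *Correctness.* Every accepted run defines a complete path whose length is its computed cost. Conversely, consider a complete path. The $i$th input entry of each product depends only on $(s_i,t_i)$ and on the $i$th outputs of earlier products. The first product has input $\mathbf s+\mathbf t$, so the equality checks force its guesses to be the true moments. By induction, the same holds for all nine products. The path is therefore an accepted run.

A state or a transition is described by $O(rd^3)$ elements of $\mathcal A$ and $O(1)$ integers between $0$ and $M$. The graph is acyclic and has size $\exp(O(rd^4))$. It can be built, and a shortest path found, within the same bound. □

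## IV. Proof of Theorem 9

We use the following standard consequence of the quasi-linear PCP theorem [20] and the linear-size gadget and degree reductions of [21]. There are constants $\Delta_0$ and $g>0$, and a polynomial-time map with this property. It sends a 3-SAT formula with $m$ clauses to an integer $k_0$ and a multigraph of maximum degree at most $\Delta_0$ on $n\le m\log^{O(1)}m$ vertices. The minimum number $k^\star$ of uncut edges satisfies $k^\star\le k_0$ if the formula is satisfiable, and $k^\star\ge k_0+gn$ otherwise.

Below, $\alpha>0$ is a small constant, and the $O(\cdot)$ terms depend only on $\Delta_0$.

1) *The instance.* Let $M=n+1$, $K=n$, $\zeta_i=e^{2\pi\mathrm ji/n}$, and

$$\Omega=\{\zeta_ie^{\pm\mathrm j\alpha/n}:0\le i<n\}.$$

The columns of $\mathbf Y$ are $\mathbf a(\zeta_i)/\sqrt n$ for each vertex $i$, and $(\mathbf a(\zeta_i)+\mathbf a(\zeta_k))/\sqrt n$ for each edge $\{i,k\}$. Thus $L=O(n)$ and $\|\mathbf Y\|_{\mathrm F}^2=O(n)$. We will show that

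$$E_K=\frac{\alpha^2}2\Big(1+\frac{4k^\star}n\Big)+O(\alpha^3).\tag{16}$$

For $\mathbf v\in\mathbb C^n$, define

$$\|\mathbf v\|_n^2=\frac1n\sum_i|v_i|^2,\qquad\mathcal N(\mathbf v)^2=\|\mathbf v\|_n^2+\frac1n\sum_{\text{edges }\{i,k\}}|v_i+v_k|^2 .$$

These norms satisfy $\|\mathbf v\|_n\le\mathcal N(\mathbf v)\le\sqrt{1+2\Delta_0}\,\|\mathbf v\|_n$.

Let $S\subset\Omega$ have $n$ nodes. Write $q_S=z^n-1+p$ with $\deg p<n$, and set $v_i=q_S(\zeta_i)=p(\zeta_i)$. Since $W_S$ is spanned by $q_S$,

$$E(S)=\frac{\mathcal N(\mathbf v)^2}{\|q_S\|^2},\qquad\|\mathbf v\|_n=\|p\|,\qquad\big|\|q_S\|-\sqrt2\big|\le\|p\| .\tag{17}$$

Put $\beta_i=\alpha^2+\sum_\pm|p(\zeta_ie^{\pm\mathrm j\alpha/n})-p(\zeta_i)|$. Parseval's identity gives

$$\|\boldsymbol\beta\|_n\le\alpha^2+2\alpha\|p\|.\tag{18}$$

If $\zeta_ie^{\mathrm j\chi\alpha/n}\in S$ for a sign $\chi$, then $p(\zeta_ie^{\mathrm j\chi\alpha/n})=1-e^{\mathrm j\chi\alpha}$, and hence

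$$|v_i+\mathrm j\chi\alpha|\le\beta_i .\tag{19}$$

2) *Upper bound in* (16). Let $\boldsymbol\chi\in\{\pm1\}^n$ be an optimal cut, and select the corresponding node at each vertex. By (18) and (19), $\|p\|\le\alpha+\alpha^2+2\alpha\|p\|$. Thus $\|p\|=O(\alpha)$ and $\|\boldsymbol\beta\|_n=O(\alpha^2)$. It follows that $\mathcal N(\mathbf v)\le\alpha\mathcal N(\boldsymbol\chi)+O(\alpha^2)$. Since $\mathcal N(\boldsymbol\chi)^2=1+4k^\star/n$, the bound follows from (17).

3) *Lower bound in* (16). Let $S$ be optimal, so that $E(S)=O(\alpha^2)$. From (17), $\|p\|\le\sqrt{E(S)}\,(\sqrt2+\|p\|)$. Again, $\|p\|=O(\alpha)$ and $\|\boldsymbol\beta\|_n=O(\alpha^2)$.

If both nodes of vertex $i$ are selected, then (19) forces $\beta_i\ge\alpha$. This happens at $O(\alpha^2n)$ vertices. As $|S|=n$, equally many vertices have no selected node; we call them empty. Let $\chi_i$ be the sign of a selected node at each nonempty vertex, and let $\chi_i=1$ elsewhere. Let $\mathcal N'$ be the seminorm obtained from $\mathcal N$ by deleting all terms that involve an empty vertex. Then

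$$\mathcal N(\mathbf v)\ge\mathcal N'(\mathbf v)\ge\alpha\mathcal N'(\boldsymbol\chi)-O(\alpha^2),\qquad\mathcal N'(\boldsymbol\chi)^2\ge1+\frac{4k^\star}n-O(\alpha^2).$$

With (17), this proves (16).

4) *The penalized criterion.* Let $\lambda=1/4$. A support with more than $n$ nodes costs at least $(n+1)/4$. If $|S|=n-\ell$ with $\ell\ge1$, then $W_S$ contains an $\ell$-dimensional space of polynomials $f$ of degree less than $n$. These satisfy $\|\mathbf Y^{\mathrm H}f\|^2\ge\frac1n\sum_i|f(\zeta_i)|^2=\|f\|^2$. Hence $E(S)\ge\ell$, and the cost is again at least $(n+1)/4$. For small $\alpha$, we thus have

$$\min J=n/4+E_K/2.\tag{20}$$

5) *Conclusion.* Fix $\alpha$ small enough. By (16), the values of $E_K$ for satisfiable and unsatisfiable formulas lie on either side of a known interval of length $g\alpha^2$. By (20), the same holds for $\min J$, with half that length. By Lemma 10, rounding the nodes and the data to $O(\log n)$ bits changes these values negligibly.

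Both $E_K$ and $\|\mathbf Y\|_{\mathrm F}^2/M$ are $O(1)$. For a small enough constant $c$, solving any of the three tasks and evaluating the result therefore decides the formula. Finally, $M\le m\log^{O(1)}m$, so a running time of $\exp(O(M^{1-\gamma}))$ would be $2^{o(m)}$, which contradicts ETH. □
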